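\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[A short proof of the conditional entropy power inequality]{A Short Proof of the Conditional Entropy Power Inequality for Log-Supermodular Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Madiman, Melbourne and Roberto showed that random vectors with a log-supermodular joint density satisfy an entropy power inequality in which each summand is conditioned on the others. We give a short, self-contained proof, in every dimension and for any number of summands, by adapting Rioul's transport proof of the classical inequality. The entropies in the statement are assumed finite, but no smoothness, positivity or moment condition is needed.
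\end{abstract}

\maketitle

\section{Introduction}

The \emph{entropy} of a random vector $X$ in $\R^d$ with density $f$ is $h(X)=-\E\log f(X)$, and its \emph{entropy power} is $e^{\frac2d h(X)}$. The entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} says that entropy power is superadditive over independent summands.

For dependent summands, Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11} obtained versions of the EPI under conditions on Gaussian perturbations of the variables. Madiman, Melbourne and Roberto \cite{MMR} found a sufficient condition on the joint density itself. Our purpose is to give a simpler proof of their result, in the following form.

\begin{thm}\label{thm:main}
Let $X_1,\dots,X_n$ be random vectors in $\R^d$ with a log-supermodular joint density. If the entropies below are finite, then
\begin{equation}\label{eq:main}
e^{\frac2d h(X_1+\dots+X_n)}\ \ge\ \sum_{i=1}^n e^{\frac2d h(X_i|X_j,\,j\ne i)} .
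\end{equation}
\end{thm}

The case $n=2$ is \cite[Theorem 1.1]{MMR}, and the general case is \cite[Corollary 5.5]{MMR}. That paper assumes smooth densities and finite second moments, and asks whether the moment condition can be dropped. For \eqref{eq:main}, both assumptions can.

The proof in \cite{MMR}, also sketched in \cite[Section 5]{MMR2}, follows the semigroup method of Carlen and Soffer \cite{CS91}. It establishes a Fisher information inequality for dependent summands, integrates it along the Ornstein--Uhlenbeck flow by de Bruijn's identity, and passes to the limit at infinite time. The sign of the remainder is then found by integration by parts, using the theorem that Gaussian convolution preserves log-supermodularity.

We replace all of these steps by one change of variables, the one by which Rioul \cite{Rio17} proved the classical EPI. He writes the summands as triangular images of Gaussian vectors, rotates the Gaussians, and bounds a Jacobian by the arithmetic--geometric mean inequality. (Barthe \cite{Bar98} had earlier treated Young's inequality in a similar spirit.) Dependence adds cross terms to this Jacobian. Our observation is that log-supermodularity makes these terms nonnegative, and that \emph{interleaving} the coordinates of the summands keeps the Jacobian matrix triangular. The cross terms can then be discarded.

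Section \ref{sec:notn} sets out our conventions. Section \ref{sec:maps} proves three classical facts, so that the argument relies only on textbook measure theory. Theorem \ref{thm:main} is proved in Section \ref{sec:epi}. Section \ref{sec:final} records two by-products and compares them with earlier results.

\section{Notation and definitions}\label{sec:notn}

Densities are Borel functions with values in $[0,\infty]$, and $0\cdot\infty=0$. We order $\R^m$ coordinatewise, and write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum.

\begin{defn}
A function $p\colon\R^m\to[0,\infty]$ is log-supermodular if
\[
p(x)\,p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y\in\R^m .
\]
\end{defn}

Let $x_1^j=(x_1,\dots,x_j)$. For a density $p$ on $\R^m$, we denote by $p(x_j|x_1^{j-1})$ the conditional density of the $j$-th coordinate given the preceding ones. It is a ratio of two marginals, and is set to $0$ where the denominator is $0$ or $\infty$. The conditional entropy is $h(X|Y)=-\E\log r(X|Y)$, where $r$ is the conditional density of $X$ given $Y$. It equals $h(X,Y)-h(Y)$ when these two entropies are finite.

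A map $T\colon\R^m\to\R^m$ is \emph{triangular} if each component $T_j(z)$ depends only on $z_1^j$. It is \emph{increasing} if $z\le z'$ implies $T(z)\le T(z')$. Thus $T_j$ must be nondecreasing in every variable, and not just in $z_j$. Increasing maps are Lebesgue measurable, and by Lebesgue's theorem on monotone functions their partial derivatives exist almost everywhere.

We write $\varphi$ for the standard Gaussian density in any dimension, and $\Phi$ for the standard Gaussian distribution function on $\R$.

\section{Increasing triangular maps}\label{sec:maps}

We begin with the fact that log-supermodularity passes to marginals; see Karlin and Rinott \cite{KR80}. The proof is the basic step in the four functions theorem of Ahlswede and Daykin \cite{AD78}.

\begin{lem}\label{lem:marginal}
If $p$ is a log-supermodular density on $\R^{m-1}\times\R$, then its marginal $\bar p(x)=\int p(x,t)\,dt$ is log-supermodular.
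\end{lem}

\begin{proof}
Fix $x,y\in\R^{m-1}$, and for $s<t$ put
\begin{align*}
A&=p(x,s)\,p(y,t), & C&=p(x\wedge y,s)\,p(x\vee y,t),\\
B&=p(x,t)\,p(y,s), & D&=p(x\wedge y,t)\,p(x\vee y,s).
\end{align*}
The hypothesis gives $A\le C$, $B\le C$ and $AB\le CD$. Hence $A+B\le C+D$. This is clear if $C=0$ or $C+D=\infty$, and otherwise $C(C+D-A-B)\ge(C-A)(C-B)\ge0$. Integrating over $\{s<t\}$ gives $\bar p(x)\bar p(y)\le\bar p(x\wedge y)\bar p(x\vee y)$.
\end{proof}

The map in the next lemma is that of Knothe \cite{Kno57} and Rosenblatt \cite{Ros52}. Its monotonicity is well known in the theory of positive dependence (see, e.g., \cite{MS01}).

\begin{lem}\label{lem:knothe}
Let $p$ be a log-supermodular density on $\R^m$, and let $Z$ be a standard Gaussian vector in $\R^m$. There is an increasing triangular map $T$ such that $X=T(Z)$ has density $p$ and, almost surely,
\begin{equation}\label{eq:diagonal}
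p(X_j|X_1^{j-1})\;\partial_jT_j(Z)=\varphi(Z_j),\qquad j=1,\dots,m .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:marginal} and induction on $m$, there is such a map $S$ for $\bar p$. (When $m=1$, take $\bar p=1$ and omit $S$, $y$ and $z$ below.) For $y$ with $0<\bar p(y)<\infty$, let $F_y$ be the distribution function of the density $p(\cdot|y)$. If $y\le y'$ are two such points and $r\in\R$, integrating $p(y,t)p(y',s)\le p(y,s)p(y',t)$ over $s\le r<t$ gives
\[
(1-F_y(r))\,F_{y'}(r)\le F_y(r)\,(1-F_{y'}(r)),\qquad\text{that is,}\qquad F_{y'}(r)\le F_y(r).
\]
So the quantile $F_y^{-1}(a)=\inf\{r:F_y(r)\ge a\}$ is nondecreasing in both $y$ and $a\in(0,1)$. Set
\[
T(z,t)=\bigl(S(z),\,F_{S(z)}^{-1}(\Phi(t))\bigr).
\]
This defines an increasing map on $\Omega\times\R$, where $\Omega=\{z:0<\bar p(S(z))<\infty\}$ has full measure. Since $\Omega$ is dense, the formula $T_m(z,t)=\sup\{T_m(z',t):z'\in\Omega,\ z'\le z\}$ extends it to a finite increasing map on $\R^m$.

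Given $Z_1^{m-1}=z\in\Omega$, the variable $X_m$ has distribution function $F_y$ with $y=S(z)$. Hence $X$ has density $p$. To obtain \eqref{eq:diagonal} for $j=m$, differentiate the identity $F_y(T_m(z,t))=\Phi(t)$ at $t=Z_m$. The chain rule applies almost surely, because $T_m(z,\cdot)$ is monotone and $F_y'=p(\cdot|y)$ outside a null set, which $X_m$ avoids with conditional probability one.
\end{proof}

We also need one half of the change of variables formula.

\begin{lem}\label{lem:cov}
If $\Theta\colon\R^d\to\R^d$ is increasing and triangular, and $f$ is a density on $\R^d$, then
\[
\int_{\R^d} f(\Theta(u))\prod_{k=1}^d\partial_k\Theta_k(u)\,du\le1 .
\]
\end{lem}

\begin{proof}
A nondecreasing function $\theta$ on $\R$ satisfies $\int_a^b\theta'\le\theta(b)-\theta(a)$ for $a<b$. So the image of the measure $\theta'(u)\,du$ under $\theta$ is at most Lebesgue measure on intervals, hence on open sets, hence on Borel sets. Thus $\int g(\theta)\,\theta'\le\int g$ for every Borel $g\ge0$. Apply this to the integrals in $u_d,u_{d-1},\dots,u_1$ in turn.
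\end{proof}

\section{The conditional EPI via a Gaussian rotation}\label{sec:epi}

Let $X=(X_1,\dots,X_n)$ have a log-supermodular density $p$ on $(\R^d)^n$, and let $f$ be the density of $W=X_1+\dots+X_n$. Write $x_i=(x_{i,1},\dots,x_{i,d})$. We list the $nd$ scalar coordinates by taking the first coordinate of every summand, then the second coordinate of every summand, and so on:
\begin{equation}\label{eq:order}
x_{1,1},\dots,x_{n,1},\quad x_{1,2},\dots,x_{n,2},\quad\dots,\quad x_{1,d},\dots,x_{n,d}.
\end{equation}
Reordering coordinates does not affect log-supermodularity. Factor $p$ into conditional densities in this order, and collect the factors that belong to the $i$-th summand:
\[
q_i(x)=\prod_{k=1}^d p\bigl(x_{i,k}\,\big|\,\text{the coordinates before $x_{i,k}$ in \eqref{eq:order}}\bigr).
\]
We first prove a linearized inequality in terms of the $q_i$.

\begin{prop}\label{prop:linear}
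In this setting, suppose that $h(W)$ is finite, and let $\lambda_1,\dots,\lambda_n>0$ satisfy $\sum_i\lambda_i^2=1$. Then
\begin{equation}\label{eq:linear}
h(W)\ \ge\ \E\Bigl[-\sum_{i=1}^n\lambda_i^2\log\bigl(\lambda_i^d\,q_i(X)\bigr)\Bigr],
\end{equation}
where the expectation exists in $[-\infty,\infty)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:knothe}, applied in the order \eqref{eq:order}, we may take $X_i=T_i(Z)$. Here $Z=(Z_1,\dots,Z_n)$ consists of independent standard Gaussian vectors in $\R^d$, and $T_i=(T_{i,1},\dots,T_{i,d})$. By \eqref{eq:diagonal}, the derivatives $\tau_{i,k}=\frac{\partial T_{i,k}}{\partial z_{i,k}}(Z)$ satisfy, almost surely,
\begin{equation}\label{eq:tau}
\prod_{k=1}^d\tau_{i,k}=\frac{\varphi(Z_i)}{q_i(X)} .
\end{equation}

Put $U=\sum_i\lambda_iZ_i$ and $V_i=Z_i-\lambda_iU$. Then $U$ is a standard Gaussian vector in $\R^d$. It is uncorrelated with $V=(V_1,\dots,V_n)$, and hence independent of it. We have $W=\Theta^V(U)$, where
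\[
\Theta^v(u)=\sum_{i=1}^nT_i(v_1+\lambda_1u,\dots,v_n+\lambda_nu).
\]
Each map $\Theta^v$ is increasing. It is also triangular, since in the order \eqref{eq:order} the component $T_{i,k}$ involves only variables $z_{j,l}$ with $l\le k$. Conditioning on $V$ and using Lemma \ref{lem:cov}, we get
\begin{equation}\label{eq:R}
\E R\le1,\qquad\text{where}\quad R=\frac{f(W)}{\varphi(U)}\prod_{k=1}^d\partial_k\Theta^V_k(U).
\end{equation}

Raising $u_k$ by $t>0$ raises $z_{j,k}=v_{j,k}+\lambda_ju_k$ by $\lambda_jt$ for every $j$. Since $T$ is increasing, $T_{i,k}$ then gains at least as much as it would if $z_{i,k}$ alone were raised. Summing over $i$, dividing by $t$ and letting $t\downarrow0$ gives the first inequality in
\begin{equation}\label{eq:key}
\partial_k\Theta_k^V(U)\ \ge\ \sum_{i=1}^n\lambda_i\tau_{i,k}\ \ge\ \prod_{i=1}^n\Bigl(\frac{\tau_{i,k}}{\lambda_i}\Bigr)^{\lambda_i^2}\qquad\text{almost surely}.
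\end{equation}
The second is the arithmetic--geometric mean inequality with weights $\lambda_i^2$.

Multiply \eqref{eq:key} over $k$, insert \eqref{eq:tau}, take logarithms, and use $\log R\le R-1$. This gives
\[
-\sum_{i=1}^n\lambda_i^2\log\bigl(\lambda_i^d\,q_i(X)\bigr)\ \le\ -\log f(W)+(R-1)+\Bigl(\log\varphi(U)-\sum_{i=1}^n\lambda_i^2\log\varphi(Z_i)\Bigr).
\]
The three terms on the right are integrable. The first has mean $h(W)$, and the second has mean at most $0$ by \eqref{eq:R}. The third has mean $0$, because $U$ and the $Z_i$ have the same law.
\end{proof}

To deduce the theorem, we use that further conditioning lowers entropy, and then choose the weights.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r_i(x)$ be the conditional density of $X_i$ at $x_i$ given $X_j=x_j$ for $j\ne i$, and let $h_i=-\E\log r_i(X)=h(X_i|X_j,\,j\ne i)$. Integrating in $x_{i,d},\dots,x_{i,1}$ in turn shows that $\int q_i(x)\,dx_i\le1$. Therefore $\E[q_i(X)/r_i(X)]\le1$, and the right side of
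\[
-\log q_i(X)\ \ge\ -\log r_i(X)+1-\frac{q_i(X)}{r_i(X)}
\]
is integrable with mean at least $h_i$. Proposition \ref{prop:linear} now yields
\[
h(W)\ \ge\ \sum_{i=1}^n\lambda_i^2\,(h_i-d\log\lambda_i).
\]
Take $\lambda_i^2=e^{\frac2dh_i}/M$, where $M=\sum_je^{\frac2dh_j}$. Then $h_i-d\log\lambda_i=\frac d2\log M$ for every $i$, so $h(W)\ge\frac d2\log M$. This is \eqref{eq:main}.
\end{proof}

\section{Final remarks and comparison with earlier results}\label{sec:final}

\subsection{On the inequalities of Madiman, Melbourne and Roberto}

The semigroup method of \cite{MMR} also gives inequalities under general dependence, with a remainder expressed through Fisher information. Our proof bypasses those inequalities and does not recover them.

For log-supermodular densities, however, Proposition \ref{prop:linear} gives more than \eqref{eq:main}. Consider a pair $(X,Y)$ of real random variables with such a density. Then $q_1$ is the density of $X$, and $q_2$ is the conditional density of $Y$ given $X$. Optimizing the weights as above, we find that only one summand needs to be conditioned:
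\begin{equation}\label{eq:scalar}
e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y|X)},
\end{equation}
provided these three entropies are finite.

The analogue of \eqref{eq:scalar} in $\R^2$ is false. Let $\xi_1,\xi_2,\eta_1,\eta_2$ be independent standard Gaussian variables, and put $X=(\xi_1,\xi_2)$ and $Y=(\xi_2+\varepsilon\eta_1,\,\xi_1+\varepsilon\eta_2)$. The logarithm of the joint density is $(x_2y_1+x_1y_2)/\varepsilon^2$ plus functions of single coordinates, so the density is log-supermodular. The covariance matrix of $X+Y$ has determinant $\varepsilon^2(4+\varepsilon^2)$. Hence $h(X+Y)\to-\infty$ as $\varepsilon\to0$, while $h(X)$ stays fixed. This explains the order \eqref{eq:order}: Proposition \ref{prop:linear} would fail if all the coordinates of $X$ were listed before those of $Y$.

\subsection{On the inequality of Hao and Jog}

Hao and Jog \cite{HJ18} proved inequality \eqref{eq:HJ} below for real summands whose joint density is invariant under sign changes of the coordinates. For log-supermodular densities, \cite[Section 6.2]{MMR} obtains a weaker bound, with $\sum_ih(X_i|X_j,\,j\ne i)$ in place of the joint entropy. Proposition \ref{prop:linear} gives the full inequality.

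\begin{coro}
Let $X_1,\dots,X_n$ be random vectors in $\R^d$ with a log-supermodular joint density. If the two entropies below are finite, then
\begin{equation}\label{eq:HJ}
h\Bigl(\frac{X_1+\dots+X_n}{\sqrt n}\Bigr)\ \ge\ \frac{h(X_1,\dots,X_n)}{n}.
\end{equation}
\end{coro}

\begin{proof}
Take $\lambda_i=1/\sqrt n$ in \eqref{eq:linear}. Since $\prod_iq_i(X)=p(X)$ almost surely, we obtain $h(W)\ge\frac1nh(X)+\frac d2\log n$. Finally, $h(W/\sqrt n)=h(W)-\frac d2\log n$.
\end{proof}

\end{document}
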